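# Robust Inference of Trees from Incomplete Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a dependency structure from records in which most entries may be missing. Whether an entry is recorded may depend arbitrarily on the entries recorded before it. The rule and the order of recording are both unknown, and we only require that each entry has a chance of at least $p>0$ of being recorded. For every fixed $p$, we give a polynomial-time algorithm that recovers exactly the graph of any tree model, and more generally of any pairwise model of bounded treewidth, with bounded degrees and with interactions bounded above and below. It needs no complete records, no model of the mechanism and no decay of correlations. The algorithm is also robust to mechanisms that depend on unrecorded values. If the mechanism has access to $\iota$ nats of information about a record besides the values it records, then $O(\iota)$ edges are wrong, whatever the number of variables. This order cannot be improved in general. The proof rests on a linear relaxation of the incomplete-data likelihood, for which the unknown order of recording supplies a dual certificate.

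**Keywords.** Robust inference, trees, graphical models, incomplete samples, missing at random, mutual information, linear programming.

## 1 Introduction

Suppose that $m$ categorical variables depend on one another along an unknown tree, and that we want to recover the tree from a sample in which many entries are blank. With complete records, Chow and Liu's algorithm [CL68] solves the problem, and its sample complexity is now well understood [BGPV21, DP21]. Zaffalon and Hutter [ZH05] asked which of the inferred edges can be trusted. They closed by naming two further goals: incomplete samples under weak assumptions on the missingness mechanism, and structures more general than trees. We address both.

The difficulty is that values are often recorded because of other values, as when a physician orders a test after seeing earlier results. The data show which tests were made, but not why or in what order. Pairwise frequencies are then biased, and the bias can create false edges (Section 5). Complete records may be exponentially rare, and the mechanism may have exponentially many parameters. The likelihood of the recorded values is still valid [Rub76], but it is not concave and no longer splits into edge weights.

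We prove that the problem can nevertheless be solved in polynomial time, at every fixed rate of missingness below one (Theorem 3 in Section 2). The same algorithm tolerates mechanisms that look at unrecorded values, with a number of wrong edges proportional to the information they obtain.

The algorithm has two parts. Section 3 assigns likelihood scores to blocks of variables and considers fractional partitions into blocks. We show that every fractional partition with a nearly ideal score determines most of the graph. Section 4 uses such an approximate graph to construct larger blocks and to fit them by convex programming. Each pass halves the error, so logarithmically many passes remove it. Section 6 treats planar and other minor-free graphs, where all but a small number of edges per variable are found from $O(\log m)$ records, and shows that the robustness bound has the right order.

The closest earlier guarantees are those of Hamilton, Koehler and Moitra [HKM17] and of Goel, Kane and Klivans [GKK19]. They cover all graphs of bounded degree with logarithmic sample size, but for entries erased independently of the data. Balov [Bal13] proves consistency of a score based on available cases, also for data missing completely at random. Friedman's structural EM [Fri97] applies to our mechanisms, but it is a local search and carries no guarantee of recovery. Van den Broeck et al. [VMC+15] estimate parameters on a known graph when missingness is driven by variables that are always observed. Bhattacharyya et al. [BDGW25] treat Gaussians under specific censoring rules. The methods of [RS01, Zaf02] assume nothing about the mechanism, so their intervals do not shrink to points. We know of no earlier polynomial-time guarantee for the mechanisms considered here, even for binary variables on a path.

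## 2 Background

### 2.1 Dependency structures

Let $V=\{1,\dots,m\}$ with $m\ge2$, and let each variable take values in an alphabet $\Sigma$ of size $d$. For a distribution $W$, we write $W_A$ for its marginal on $A$ and $W(x_A)$ for a marginal probability. The norm $\|\cdot\|$ is the $\ell_1$ norm. Entropy, mutual information and Kullback–Leibler divergence are denoted by $\mathcal H$, $\mathcal I$ and $D$. We use Pinsker's inequality in the form $\|W-W'\|^2\le 2D(W\|W')$.

Fix integers $d\ge2$ and $\Delta,w\ge1$, and reals $0<\gamma\le\beta$ and $0<p\le1$. Constants, including those hidden by $O(\cdot)$, depend only on these six numbers unless stated otherwise.

Let $G=(V,E)$ have maximum degree at most $\Delta$, and identify vertices with singletons. A *model on $G$* is a distribution

$$P(x)\;\propto\;\exp\Big(\sum_{A\in V\cup E}\theta_A(x_A)\Big)$$

whose tables $\theta_A$ have entries in $[-\beta,\beta]$ and sum to zero over each argument. The last condition is the usual normalization that makes the tables unique.

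Throughout, $X$ is drawn from an unknown model $P$ on an unknown graph $G$, and **each edge table of $P$ has an entry of absolute value at least $\gamma$**. Except in Section 6.1, $G$ has treewidth at most $w$. Trees and forests are the case $w=1$. We write $N(v)$ for the neighbours of $v$, and $\partial S$ for the edges of $G$ with exactly one endpoint in $S$.

Set $\eta=e^{-2\beta(\Delta+1)}/d$. In any model, the conditional probability of a value given all other variables is at least $\eta$. By averaging,

$$P(x_v\mid x_B)\ge\eta\qquad\text{whenever } v\notin B. \tag{1}$$

**Lemma 1.** *Let $g=\eta^3\gamma^2/4$. If $u\in N(v)\subseteq B$ and $v\notin B$, then $\mathcal I(X_v;X_u\mid X_{B\setminus u})\ge g$.*

*Proof.* The entry $\theta_{uv}(a,b)$ is the average over $a',b'$ of

$$\theta_{uv}(a,b)-\theta_{uv}(a',b)-\theta_{uv}(a,b')+\theta_{uv}(a',b').$$

So one such expression has absolute value at least $\gamma$. Fix $x_{B\setminus u}$, and let $q_a$ be the law of $X_v$ when also $X_u=a$. The expression equals $\log\frac{q_a(b)}{q_{a'}(b)}-\log\frac{q_a(b')}{q_{a'}(b')}$, so (1) gives $\|q_a-q_{a'}\|\ge\eta\gamma$. Hence $D(q_a\|q)+D(q_{a'}\|q)\ge\eta^2\gamma^2/4$ for every distribution $q$. Both $a$ and $a'$ have conditional probability at least $\eta$. ∎

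### 2.2 Incomplete samples

A *reading rule* is a decision tree. Given the values read so far, it either stops or chooses another variable to read.

**Definition 2.** A *$p$-positive mechanism* is a random pair $\omega=(K,T)$, jointly distributed with $X$, with two properties.

1. The set $K\subseteq V$ is independent of $X$ and contains each variable independently with probability $p$.
2. $T$ is a reading rule that reads all of $K$ on every input.

If $R$ is the set that $T$ reads on $X$, the resulting *record* is $(R,X_R)$. The *leak* of the mechanism is $\iota=\mathcal I(X;\omega)$.

The sample consists of independent copies of the record. Neither $K$, nor $T$, nor the order of reading is observed.

**Mechanisms without leak.** Suppose that each variable is considered once, in an order that may be random and adaptive. The variable under consideration is recorded with probability at least $p$. This probability may depend in any way on the earlier decisions and recorded values.

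To put this in the form of Definition 2, draw independent uniform numbers $\xi_v\in[0,1]$, and record $v$ when $\xi_v$ is at most its recording probability. Once all random numbers are fixed, the process is a reading rule, and it always reads $K=\{v:\xi_v\le p\}$. Thus $\iota=0$. These are the randomized monotone processes of Robins and Gill [RG97], with a positivity condition. They are missing at random in Rubin's sense [Rub76].

**Mechanisms with leak.** Suppose that the decisions may also depend on an unrecorded quantity $Z$. The same construction gives $\iota\le\mathcal I(X;Z)$. For instance, if $t$ unknown variables can affect all decisions even when they are not recorded, then $\iota\le t\log d$.

**Theorem 3.** *There are a constant $C$ and an algorithm with the following properties. Given $\varepsilon,\delta\in(0,\frac12)$, the algorithm uses at most $(m/\varepsilon)^C\log(1/\delta)$ records and arithmetic operations. For every $P$ as above and every $p$-positive mechanism, with probability at least $1-\delta$:*

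1. *it returns a graph $\hat G=(V,\hat E)$ with $|\hat E\,\triangle\,E|\le C\iota$;*
2. *if $\iota<1/C$, then $\hat G=G$, and it also returns a model $Q$ on $G$ with $D(P\|Q)\le C\iota+\varepsilon$.*

The algorithm knows the six fixed parameters, but not $\iota$. The next two sections prove the theorem.

## 3 Fractional partitions

A *block* is a pair $(S,W)$, where $S\subseteq V$ is non-empty and $W$ is a strictly positive distribution on $\Sigma^S$. We do not require $W$ to be a graphical model. The *score* of the block is

$$s(S,W)=\mathbb E\log W(X_{R\cap S}),$$

and it can be estimated from the sample.

A high score is not by itself evidence of dependence within $S$. The mechanism can learn about unread values in $S$ from variables outside $S$, so the data restricted to $S$ need not be missing at random. We show that such spurious gains cannot help once all variables have to be covered. This section does not use the bound on treewidth.

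### 3.1 Prices and costs

We may assume that $T$ reads $K$ first, since reading $K$ and then simulating $T$ produces the same set $R$. We let it read $K$ according to an independent uniformly random ordering of $V$, and we include this ordering in $\omega$. The leak is unchanged.

Let $P^\omega$ be the law of $X$ given $\omega$. For $v\in R$, let $R_v$ be the set read before $v$. Define the *price* of a variable and the *cost* of a block by

$$\pi_v=\mathbb E\big[\mathbf 1_{v\in R}\log P^\omega(X_v\mid X_{R_v})\big],\qquad c(S,W)=\sum_{v\in S}\pi_v-s(S,W).$$

Expand $W(X_{R\cap S})$ by the chain rule in the order of reading. Given $\omega$, the event that $v$ is read with $R_v=B$ is determined by $X_B$. Therefore

$$c(S,W)=\sum_{v\in S}\mathbb E\Big[\mathbf 1_{v\in R}\,D\big(P^\omega_v(\cdot\mid X_{R_v})\,\big\|\,W_v(\cdot\mid X_{R_v\cap S})\big)\Big]\;\ge\;0. \tag{2}$$

This is the chain-rule argument for Shearer's entropy inequality (see [MT10]), applied in an adaptive order.

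A *fractional partition* $y$ is a finite list of blocks $(S_j,W_j)$ with weights $y_j\ge0$ such that $\sum_{j:v\in S_j}y_j=1$ for each $v$. Note that $\sum_jy_j\le m$. Its cost is

$$c(y)=\sum_jy_j\,c(S_j,W_j)=\sum_{v\in V}\pi_v-\sum_jy_j\,s(S_j,W_j). \tag{3}$$

The prices depend on the unknown mechanism, but they enter (3) only as a constant. We can therefore minimize the cost over any given list of blocks by a linear program that uses scores alone.

**Lemma 4.** *If the sets $S_i$ partition $V$, then $\sum_ic(S_i,W_i)\le\iota+D(P\,\|\bigotimes_iW_i)$.*

*Proof.* With $W=\bigotimes_iW_i$, the left side equals $\mathbb E\log[P^\omega(X_R)/W(X_R)]$. For fixed $\omega$, the leaves of $T$ partition $\Sigma^V$. By data processing, the left side is at most $\mathbb E\,D(P^\omega\|W)=\iota+D(P\|W)$. ∎

### 3.2 Blocks of low cost

We first show that a block of low cost cuts few true edges.

**Lemma 5.** *Every block satisfies $|\partial S|=O(c(S,W))$.*

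*Proof.* Let $v\in S$ have a neighbour $u\notin S$. With probability at least $p^{\Delta+1}/(\Delta+1)$, the set $K$ contains $v$ and all its neighbours, and $v$ is the last of them in the ordering.

Condition on any $K$ and ordering for which this happens. Then $R_v$ is a fixed set $B\supseteq N(v)$, and $X$ still has law $P$. Average over the rest of $\omega$ given $X_B$. By convexity, the conditional expectation of the term of $v$ in (2) is at least

$$\mathbb E\,D\big(P_v(\cdot\mid X_B)\,\big\|\,W_v(\cdot\mid X_{B\cap S})\big).$$

The second argument does not depend on $X_u$. So this is at least $\mathcal I(X_v;X_u\mid X_{B\setminus u})\ge g$. There are at least $|\partial S|/\Delta$ such vertices $v$. ∎

A block of low cost also corrects the bias of local frequencies. Define the *completion* $Y\in\Sigma^S$ by keeping $X_{R\cap S}$ and drawing the remaining values from $W(\cdot\mid X_{R\cap S})$, as in the expectation step of EM. Let $M$ be the law of $Y$, and put $\ell=\Delta+1$.

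**Lemma 6.** *If $A_1,A_2,\ldots\subseteq S$ are pairwise disjoint and have size at most $\ell$, then*

$$\sum_i\|M_{A_i}-P_{A_i}\|^2\le2p^{-\ell}\,c(S,W).$$

*Proof.* Fix $\omega$ and consider a second experiment. Draw $Y$ from $W$ and run $T$. Answer a query $v\in S$ with $Y_v$. Answer a query $v\notin S$ by a draw from $P^\omega$ conditional on all earlier answers, using any distribution if these answers have probability zero.

In the actual and in the second experiment, a compatible pair $(x_R,y)$ of a leaf and a completion has probability

$$\frac{W(y)}{W(x_{R\cap S})}\prod_{v\in R}P^\omega(x_v\mid x_{R_v})
\qquad\text{and}\qquad
W(y)\prod_{v\in R\setminus S}P^\omega(x_v\mid x_{R_v}),$$

respectively. The divergence between the experiments, averaged over $\omega$, is thus exactly $c(S,W)$. In the second experiment $Y$ has law $W$. By data processing,

$$\mathcal I(\omega;Y)\le\mathbb E\,D\big(\mathrm{law}(Y\mid\omega)\,\big\|\,W\big)\le c(S,W).$$

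The indicators $J_i=\mathbf 1_{A_i\subseteq K}$ are independent functions of $\omega$, so $\sum_i\mathcal I(J_i;Y)\le c(S,W)$. Given $J_i=1$, we have $Y_{A_i}=X_{A_i}$, and this has law $P_{A_i}$ because $K$ is independent of $X$. Hence

$$\mathcal I(J_i;Y)\ge\mathcal I(J_i;Y_{A_i})\ge p^\ell D(P_{A_i}\|M_{A_i}).$$

Pinsker's inequality completes the proof. ∎

### 3.3 Detection of edges

An *estimate* consists of a graph $\hat G=(V,\hat E)$ of maximum degree at most $\Delta$ and a distribution $\mu_A$ on $\Sigma^A$ for every set $A$ of one or two variables. These distributions need not be consistent with one another. The *error* of the estimate is

$$\mathrm{err}=|\hat E\,\triangle\,E|+\sum_{A\in V\cup E}\|\mu_A-P_A\|^2 .$$

From now on, $\zeta\in(0,\frac12]$ is a numerical tolerance.

**Proposition 7.** *Let $y$ be a fractional partition whose blocks have completion laws $M^j$. Suppose we are given distributions $\hat M^j_A$ with $\|\hat M^j_A-M^j_A\|\le\zeta$ for all $A\subseteq S_j$ with $|A|\le\ell$. Then we can compute in polynomial time an estimate with*

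$$\mathrm{err}\le C_1\big(c(y)+m\zeta\big),$$

*where $C_1$ is a constant.*

*Proof.* Put $\tau=c(y)+m\zeta$. For $1\le|A|\le\ell$, define

$$y(A)=\sum_{j:A\subseteq S_j}y_j,\qquad \mu_A=\frac1{y(A)}\sum_{j:A\subseteq S_j}y_j\hat M^j_A,$$

with $\mu_A$ uniform if $y(A)=0$. Call $A$ *covered* if $y(A)\ge\frac12$. Singletons are always covered. By convexity and Lemma 6, every family $\mathcal A$ of pairwise disjoint covered sets satisfies

$$\sum_{A\in\mathcal A}\|\mu_A-P_A\|^2\le2\sum_jy_j\sum_{A\in\mathcal A,\,A\subseteq S_j}\|\hat M^j_A-P_A\|^2=O(\tau). \tag{4}$$

By Lemma 5,

$$\sum_{e\in E}(1-y(e))=\tfrac12\sum_jy_j|\partial S_j|=O(\tau).$$

For $F_v=\{v\}\cup N(v)$, we have $1-y(F_v)\le\sum_{e\in E,\,e\ni v}(1-y(e))$. So only $O(\tau)$ edges and $O(\tau)$ sets $F_v$ are not covered. Moreover, $V\cup E$ splits into at most $2\Delta$ families of pairwise disjoint sets. Thus (4) gives $\sum_{A\in V\cup E}\|\mu_A-P_A\|^2=O(\tau)$.

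It remains to find the graph. We search over neighbourhoods, in the spirit of [BMS08], but limit how often each vertex may be used. Put $\lambda=g/(\Delta+1)$. For $N\subseteq V\setminus v$ with $|N|\le\Delta$, let

$$f(v,N)=\mathcal H(X_v\mid X_N)+\lambda|N|.$$

We claim that

$$f(v,N)\ge f(v,N(v))+\lambda\qquad\text{if }N\ne N(v). \tag{5}$$

If $N$ strictly contains $N(v)$, the entropies agree and the penalty grows by at least $\lambda$. If $N$ omits a neighbour $u$, Lemma 1 gives

$$\mathcal H(X_v\mid X_N)\ge\mathcal H(X_v\mid X_{V\setminus\{u,v\}})\ge\mathcal H(X_v\mid X_{N(v)})+g,$$

and the penalty falls by at most $\lambda\Delta=g-\lambda$. This proves (5).

Let $\hat f(v,N)$ be the same quantity computed from $\mu_{N\cup v}$. Call a covered set $A$ *bad* if $|\hat f-f|>\lambda/4$ at $(v,A\setminus v)$ for some $v\in A$. By uniform continuity of entropy, $\|\mu_A-P_A\|$ is at least a positive constant for each bad set. By (4), the union $U$ of a maximal disjoint family of bad sets has size $O(\tau)$. Every bad set meets $U$.

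Now take variables $z(v,N)\ge0$ for the pairs with $N\cup v$ covered, and solve

$$\min\sum_{v,N}z(v,N)\hat f(v,N)\quad\text{subject to}\quad\sum_Nz(v,N)=1\ \ \forall v,\qquad\sum_{(v,N):\,u\in N}z(v,N)\le\Delta\ \ \forall u.$$

Set $N^0(v)=N(v)$ if $F_v$ is covered, and $N^0(v)=\emptyset$ otherwise. This choice is feasible, so the optimum satisfies

$$\sum_{v,N}z(v,N)\big[\hat f(v,N)-\hat f(v,N^0(v))\big]\le0. \tag{6}$$

Call $(v,N)$ *exceptional* if $F_v$ is not covered, or if $F_v\cup N$ meets $U$. By the constraints, the exceptional pairs have total $z$-mass $O(\tau)$. Since $\hat f$ is bounded, they contribute at least $-O(\tau)$ to (6). For every other pair, the bracket is zero if $N=N(v)$, and at least $\lambda/2$ otherwise, by (5). Hence the total mass on pairs with $N\ne N(v)$ is $O(\tau)$.

Let $\hat N(v)$ maximize $z(v,\cdot)$. If $\hat N(v)\ne N(v)$, at least half of the mass at $v$ is on wrong sets. So this happens for $O(\tau)$ vertices. Join $u$ and $v$ in $\hat G$ when $u\in\hat N(v)$ and $v\in\hat N(u)$. This graph has maximum degree at most $\Delta$, and $|\hat E\,\triangle\,E|=O(\tau)$. ∎

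## 4 Robust growth of blocks

Blocks of bounded size cut a constant fraction of the edges of a tree, so exact recovery needs large blocks. There are exponentially many of these, and fitting a model to one of them is again a non-concave problem. We overcome both obstacles by using the current estimate.

We need one result from graph theory, due to Wood [Woo09, Theorem 1] and improving on [DO95]. *If a graph has treewidth at most $w$ and maximum degree at most $\Delta$, its vertices can be partitioned into bags of size at most $b=9(w+1)\Delta$ such that identifying the vertices of each bag yields a forest.* Fix such a partition of $G$ and root each tree of the forest. At most $b\Delta$ edges leave any bag. The bags are used only in the analysis.

### 4.1 Candidate blocks

Fix an estimate $(\hat G,\mu)$. Its error at a vertex is

$$a_v=\big|\{e\in\hat E\,\triangle\,E:v\in e\}\big|+\sum_{A\in V\cup E,\ A\ni v}\|\mu_A-P_A\|^2 .$$

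Write $a(S)=\sum_{v\in S}a_v$. Then $a_v=O(1)$ and $a(V)\le2\,\mathrm{err}$. The *load* of a set is $L(S)=a(S)+|\partial S|$.

**Lemma 8.** *There is a constant $C_2$ such that, for every integer $k\ge2$, the set $V$ can be partitioned into sets $S_i$, each connected in $G$, with*

$$L(S_i)\le C_2k\qquad\text{and}\qquad\sum_i|\partial S_i|\le C_2\,\mathrm{err}/k.$$

*Proof.* Process the bags from the leaves upwards. The *total* of a bag $B$ is $a(B)$ plus the amounts passed to it by its children. If a non-root bag has total at least $k$, cut it from its parent and pass the amount $1$. Otherwise pass its total. Every total is $O(k)$.

The cuts divide the forest into subtrees. The total at the top of a subtree is its $a$-weight plus the number of cuts immediately below it. If there are $t$ cuts, summing over subtrees gives $tk\le a(V)+t$, so $t\le4\,\mathrm{err}/k$.

Each cut severs at most $b\Delta$ edges of $G$. Each subtree has $a$-weight $O(k)$ and touches $O(k)$ cuts. Take the $S_i$ to be the components of $G$ after deleting the severed edges. ∎

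A *candidate* is a graph $H$, of maximum degree at most $\Delta$ and treewidth at most $w$, that is a connected component of some graph differing from $\hat G$ in at most $C_2k$ edges. There are $m^{O(k)}$ candidates.

Each induced graph $G[S_i]$ of Lemma 8 is a candidate. To obtain it, correct the wrong pairs that touch $S_i$ and delete $\partial S_i$. This takes at most $L(S_i)$ changes, however large $S_i$ is.

### 4.2 A first fit

Let $H$ be a graph on a set $S$, with the same bounds on degree and treewidth. Let $\Psi(\theta')$ be the logarithm of the normalizing constant of the model on $H$ with tables $\theta'$. Choose a model $Q_H$ on $H$ whose tables maximize, to within $\zeta$, the concave function

$$\sum_A\langle\theta'_A,\mu_A\rangle-\Psi(\theta'). \tag{7}$$

Here $A$ ranges over the vertices and edges of $H$.

Let $\tilde P^S$ be the model on $G[S]$ with the true tables. Deleting one edge table from a model changes each probability by a factor of at most $e^{2\beta}$. Hence, for every partition $(S_i)$ and every set $S$,

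$$P\le e^{\beta\sum_i|\partial S_i|}\bigotimes_i\tilde P^{S_i},\qquad P_S\le e^{2\beta|\partial S|}\,\tilde P^S. \tag{8}$$

**Lemma 9.** *Let $H=G[S]$, $Q=Q_H$ and $h=\log(\tilde P^S/Q)$. Then $D(P_S\|Q)=O(L(S)+\zeta)$. Moreover, for some $\nu=O(L(S)+\zeta)$,*

$$\mathbb E_Q\,e^{th}\le e^{(t^2+|t|)\nu/2}\qquad\text{for all real }t. \tag{9}$$

*Proof.* Write $\tilde P=\tilde P^S$. Intersect the bags with $S$ and list them with parents first. Let $B'$ be the parent of $B$, taken to be empty at a root. Both $\tilde P$ and $Q$ are products of their conditional laws of $x_B$ given $x_{B'}$. By (1), all these conditional probabilities are at least $\eta^b$. Put

$$h_B=\log\frac{\tilde P(x_B\mid x_{B'})}{Q(x_B\mid x_{B'})},\qquad\sigma_B=\max|h_B|,\qquad\nu=\sum_B\sigma_B^2 ,$$

so that $h=\sum_Bh_B$.

Expand $D(P_S\|Q)$ and $D(P_S\|\tilde P)$ by the chain rule along the list. Pinsker's inequality and the triangle inequality give

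$$\sum_B\mathbb E_P\big\|\tilde P_B(\cdot\mid X_{B'})-Q_B(\cdot\mid X_{B'})\big\|^2\le4D(P_S\|Q)+4D(P_S\|\tilde P).$$

Each value of $X_{B'}$ has probability at least $\eta^b$, so the left side is at least $\eta^{3b}\nu$. By (8), $D(P_S\|\tilde P)\le2\beta|\partial S|$. Also $D(P_S\|Q)=D(P_S\|\tilde P)+\mathbb E_Ph$. Therefore

$$\eta^{3b}\nu\le16\beta|\partial S|+4\,\mathbb E_Ph. \tag{10}$$

Let $\theta'$ be the tables of $Q$. Comparing them with the true tables in (7) gives

$$\mathbb E_Ph\le\zeta+\sum_A\langle\theta_A-\theta'_A,\,P_A-\mu_A\rangle\le\zeta+\Big(a(S)\sum_A\max|\theta_A-\theta'_A|^2\Big)^{1/2}.$$

Under the uniform distribution on $\Sigma^S$, normalized tables on different sets are orthogonal. The last sum is thus at most $d^2$ times the variance of $h$ under that distribution. This variance is $O(\nu)$, because each $h_B$ shares variables with $O(1)$ others. So

$$\mathbb E_Ph\le\zeta+O\big(\sqrt{\nu\,a(S)}\big).$$

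Together with (10), this gives $\nu=O(L(S)+\zeta)$, and then the bound on $D(P_S\|Q)$.

Finally, work under $Q$ and condition on the bags before $B$. Let $\bar h_B$ be the conditional mean of $h_B$. Hoeffding's lemma bounds the conditional mean of $e^{th_B}$ by $\exp(t\bar h_B+t^2\sigma_B^2/2)$. At $t=1$ that conditional mean equals one, so $\bar h_B\ge-\sigma_B^2/2$. Jensen's inequality gives $\bar h_B\le0$. Applying the resulting bound to the bags in turn proves (9). ∎

### 4.3 A convex correction

The first fit inherits the error of $\mu$. To improve on it we return to the records, but we search in a family that is convex as a set of distributions. The score is concave on any such family. We use sums of squares, a known device for representing densities [GN87, MBR20].

Let $r\ge2$ be even. Let $\phi(x)$ be the vector of indicators of all assignments to at most $r$ variables of $S$, including the constant function $1$. Define $\mathcal W_H$ as the set of distributions

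$$W(x)=Q_H(x)\big[\zeta+(1-\zeta)\,\phi(x)^{\mathsf T}\Gamma\phi(x)\big], \tag{11}$$

where

$$\Gamma\succeq0,\qquad\mathbb E_{Q_H}\,\phi^{\mathsf T}\Gamma\phi=1,\qquad\operatorname{tr}\Gamma\le\Lambda_rm^r.$$

The number $\Lambda_r\ge1$ depends on $r$ and on the fixed parameters, and is chosen in the next proof.

**Lemma 10.** *There is a constant $C_3$, independent of $k$ and $r$, with the following property. If $H=G[S]$ and $L(S)\le C_2k$, then some $W\in\mathcal W_H$ satisfies*

$$\mathbb E_P\log(\tilde P^S/W)\le2^{-r}e^{C_3k}\big(L(S)+\zeta\big)+2\zeta .$$

*Proof.* Take $Q$, $h$ and $\nu$ from Lemma 9. Let $e_r(t)=\sum_{j\le r}t^j/j!$ and $\rho(t)=|e^t-e_r(t)|$. Appendix A shows that $e_r$ has a positive minimum, that it is a sum of two squares of polynomials of degree at most $r/2$, and that

$$t-\log e_r(t)\le\rho(t)\le2^{1-r}t^2e^{3|t|}. \tag{12}$$

The function $h$ is a linear combination of indicators on at most two variables, with coefficients of total absolute value $O(m)$. A product of such indicators is again an indicator or zero. Hence

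$$e_r(h)\big/\mathbb E_Q\,e_r(h)=\phi^{\mathsf T}\Gamma\phi$$

for some $\Gamma\succeq0$ with trace at most $\Lambda_rm^r$, for a suitable $\Lambda_r$. Let $W$ be the corresponding distribution (11).

Since $\mathbb E_Qe^h=1$, we have $\log\mathbb E_Qe_r(h)\le\mathbb E_Q\rho(h)$. By (8), $P_S\le e^{2\beta|\partial S|}e^hQ$. Using (12),

$$\begin{aligned}
\mathbb E_P\log(\tilde P^S/W)&\le\mathbb E_P\big[h-\log e_r(h)\big]+\log\mathbb E_Q\,e_r(h)-\log(1-\zeta)\\
&\le\mathbb E_P\,\rho(h)+\mathbb E_Q\,\rho(h)+2\zeta\\
&\le2^{2-r}e^{2\beta|\partial S|}\,\mathbb E_Q\big[h^2e^{4|h|}\big]+2\zeta .
\end{aligned}$$

If $\nu=0$, then $h=0$ and we are done. Otherwise, (9) at $t=\pm\nu^{-1/2}$ and at $t=\pm8$ gives

$$\mathbb E_Qh^4\le48\,\nu^2e^{(1+\sqrt\nu)/2},\qquad\mathbb E_Qe^{8|h|}\le2e^{36\nu}.$$

By Cauchy–Schwarz, $\mathbb E_Q[h^2e^{4|h|}]\le\nu e^{O(1+\nu)}$. The claim follows, since $\nu=O(L(S)+\zeta)=O(k)$ and $|\partial S|=O(k)$. ∎

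### 4.4 The algorithm

One *pass* transforms an estimate into a new one, as shown in Table 1.

> **Procedure ImproveEstimate**$(\hat G,\mu)$
>
> 1. List the candidates $H$ and compute each $Q_H$ from (7).
> 2. Take fresh records. For each $H$, choose $W_H\in\mathcal W_H$ that maximizes the empirical score to within $\zeta$.
> 3. Among fractional partitions made of these blocks, find one, $y$, of largest total empirical score.
> 4. Take fresh records. Estimate the marginals of each block's completion law on all sets of at most $\ell$ variables.
> 5. Return the estimate of Proposition 7.
>
> *Table 1: One pass of the algorithm.*

Step 3 is always feasible, by Lemma 8. Call a pass *accurate* if the empirical scores are within $\zeta$ of the true ones, uniformly over all candidates $H$ and all $W\in\mathcal W_H$, and the marginals of Step 4 are within $\zeta$ of the true ones.

**Proposition 11.** *There are constants $k$ and $r$ such that an accurate pass turns any estimate with error $\mathrm{err}$ into one with error*

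$$\mathrm{err}'\le\tfrac12\,\mathrm{err}+C_1(\iota+7m\zeta).$$

*Proof.* Take the partition $(S_i)$ of Lemma 8 and the distributions $W_i$ of Lemma 10. Each $G[S_i]$ is a candidate. By accuracy and Steps 2 and 3, the true total score of $y$ is at least $\sum_is(S_i,W_i)-3m\zeta$. By (3) and Lemma 4,

$$c(y)\le\iota+D\Big(P\,\Big\|\bigotimes_iW_i\Big)+3m\zeta .$$

By (8) and Lemma 10, the divergence is at most

$$\beta\sum_i|\partial S_i|+2^{-r}e^{C_3k}\Big(\sum_iL(S_i)+m\zeta\Big)+2m\zeta .$$

We have $\sum_iL(S_i)\le(2+C_2)\,\mathrm{err}$. Provided that $2^{-r}e^{C_3k}\le1$, it follows that

$$c(y)\le\iota+\Big[\frac{\beta C_2}{k}+(2+C_2)\,2^{-r}e^{C_3k}\Big]\mathrm{err}+6m\zeta .$$

None of $C_1,C_2,C_3$ depends on $k$ or $r$. Choose first $k$ and then $r$ so large that the proviso holds and the bracket is at most $1/(2C_1)$. Proposition 7 gives the claim. ∎

**Computational complexity.** Fix these $k$ and $r$. There are polynomially many candidates, and treewidth at most $w$ can be tested in polynomial time. On each candidate, dynamic programming computes $\Psi$ and any marginal probability of a model in polynomial time. For $W$ as in (11) and any $A\subseteq S$,

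$$W(x_A)=Q_H(x_A)\Big[\zeta+(1-\zeta)\big\langle\Gamma,\ \mathbb E_{Q_H}[\phi\phi^{\mathsf T}\mid x_A]\big\rangle\Big].$$

This is a computable affine function of $\Gamma$ with values in $[\zeta\eta^m,1]$. Its logarithm is concave, with Lipschitz constant $m^{O(1)}/\zeta$. Steps 1 and 2 are therefore convex programs of polynomial size over bounded sets, and can be solved to tolerance $\zeta$ in polynomial time. Steps 3 and 5 solve linear programs. Step 4 averages the computable marginals of $W_H(\cdot\mid X_{R\cap S})$ over the records.

The matrices $\Gamma$ have $m^{O(1)}$ entries, each of size at most $m^{O(1)}$. So a net of cardinality $\exp(m^{O(1)}\log(1/\zeta))$ approximates all the functions $\log W(x_A)$ uniformly to within $\zeta/3$. Apply Hoeffding's inequality and a union bound over this net, and over the marginals in Step 4. A pass is then accurate with probability at least $1-\delta'$ when it uses $(m/\zeta)^{O(1)}\log(1/\delta')$ records. This holds conditionally on the earlier passes, since its records are fresh.

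*Proof of Theorem 3.* Start from the empty graph and uniform tables, which have error $O(m)$. Make $J=O(\log(1/\zeta))$ passes, enough for $2^{-J}$ times the initial error to be at most $m\zeta$. Take $\delta'=\delta/J$. With probability at least $1-\delta$ all passes are accurate, and Proposition 11 gives

$$\mathrm{err}\le2C_1\iota+(14C_1+1)\,m\zeta .$$

Choose $\zeta$ to be a sufficiently small constant times $\varepsilon/m$, so that the last term is at most $\frac12$. Since $|\hat E\,\triangle\,E|$ is an integer, it is at most $4C_1\iota$. This proves the first claim for any $C\ge4C_1$.

If $\hat G$ has treewidth at most $w$, also return $Q=Q_{\hat G}$. When $\iota<1/C$, we have $\hat G=G$. Lemma 9 with $S=V$ then gives $D(P\|Q)=O(\mathrm{err}+\zeta)$. This is at most $C\iota+\varepsilon$ for suitable constants. ∎

## 5 An example

The following example shows that the bias removed by the algorithm can change the tree.

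Let $X_1,X_2,X_3$ be uniform signs forming the chain $1-2-3$, with correlation $\frac12$ on each edge. Always record $X_1$ and $X_3$. Record $X_2$ if they disagree, and with probability $\frac14$ if they agree. This mechanism is $\frac14$-positive and has no leak.

The correlation of $X_1$ and $X_3$ is $\frac14$, so they agree with probability $\frac58$. Thus $X_2$ is recorded with probability $\frac38+\frac5{32}=\frac{17}{32}$. When they disagree, $X_2$ is a fair sign independent of both. Among the records that contain $X_2$, each true edge therefore has correlation

$$\frac{\frac14\cdot\frac12}{17/32}=\frac4{17}<\frac14 .$$

By symmetry all the observed one-variable marginals are uniform, so mutual information orders the pairs as correlation does. With many records, Chow and Liu's algorithm applied to the available pairs selects the false edge $\{1,3\}$. If the intervals of [ZH05] are computed from the same counts, they shrink to points and this edge is declared strong.

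Now take $m/3$ independent copies of the example. The available pairs produce $m/3$ false edges, and a complete record has probability $(17/32)^{m/3}$. Theorem 3 recovers the true forest from polynomially many records. It still does so if the decisions depend on values recorded in other copies, or if the order changes from record to record and no variable is always observed.

## 6 Extensions

### 6.1 More general structures

Call a class of graphs *hyperfinite* if, for each $\alpha>0$, there is a $k(\alpha)$ such that every $m$-vertex graph in the class can be split into components of size at most $k(\alpha)$ by deleting at most $\alpha m$ edges. By the separator theorems of [LT80, AST90], this holds for planar graphs of bounded degree, and more generally for graphs of bounded degree that exclude a fixed minor.

For these classes, one pass with small blocks gives approximate recovery from very few records.

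**Theorem 12.** *Replace the bound on treewidth by membership in a fixed hyperfinite class, and fix $\alpha>0$. There is a polynomial-time algorithm that uses $O(\log(m/\delta))$ records from any $p$-positive mechanism and, with probability at least $1-\delta$, returns a graph with*

$$|\hat E\,\triangle\,E|\le\alpha m+C_1\iota .$$

*The hidden constant and the exponent of the running time also depend on $\alpha$ and on the class.*

*Proof.* Choose a constant $\zeta\le\frac12$ with $C_1(2\beta+4)\zeta\le\alpha$, and put $k=k(\zeta)$. Run Steps 2–5 of Table 1 on all sets $S$ of size at most $k$, allowing all distributions $W$ with entries at least $\eta^k$.

There are $O(m^k)$ such sets, and the restriction of a record to each takes a bounded number of values. Hence $O(\log(m/\delta))$ records make the pass accurate with probability at least $1-\delta$.

Take a partition into sets $S_i$ of size at most $k$ that cuts at most $\zeta m$ edges, and let $W_i=\tilde P^{S_i}$. These blocks are allowed, by (1). As in Proposition 11, Lemma 4 and (8) give $c(y)\le\iota+(2\beta+3)m\zeta$. Now apply Proposition 7. ∎

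### 6.2 The price of a leak

Errors proportional to the leak cannot in general be avoided, even with unlimited data and time.

**Proposition 13.** *Let $d=2$, $p<1$ and $q=(1-p)/(1+p)$, and suppose that $\gamma\le\operatorname{artanh}q\le\beta$. For every integer $1\le t\le m/2$, there are two forest models, with $p$-positive mechanisms, that generate the same law of records although their graphs differ in $t$ edges. One mechanism has no leak, and the other has leak at most $t\log2$.*

*Proof.* Use signs as values, and fix $t$ disjoint pairs $(u,v)$. All variables other than the second members of the pairs are always recorded.

In the first model all variables are independent and uniform. Each $v$ is recorded independently with probability $1-q\ge p$.

In the second model the pairs are independent with law $(1+qx_ux_v)/4$, and the other variables are independent and uniform. Given $X$, each $v$ is recorded independently with probability $(1-q)/(1+qX_uX_v)\in\{p,1\}$. This mechanism depends on the $t$ signs $X_uX_v$, so its leak is at most $t\log2$.

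In both cases the pairs are independent of one another. Each fully recorded value of a pair has probability $(1-q)/4$, and each value of $X_u$ with $X_v$ missing has probability $q/2$. ∎

A procedure that is right in the first case therefore makes $t\ge\iota/\log2$ errors in the second.

## 7 Conclusions

We have shown that trees, and other structures of bounded treewidth, can be recovered exactly in polynomial time from records selected by an unknown adaptive rule, at any fixed rate of missingness. When the rule also uses unrecorded information, the number of wrong edges grows at most linearly with that information and does not depend on the number of variables.

The algorithm never estimates the mechanism. The order of recording is used only in the analysis, to define prices that cancel from every fractional partition. The set $K$ is likewise used only in the analysis, to show that a good score forces nearly unbiased completions.

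The result has limits. The exponent in Theorem 3 is large and grows as $p$ or $\gamma$ decreases, so the theorem establishes tractability and does not yet give a practical method. Unlike [ZH05], we assume that the distribution belongs to the model class, with bounded degrees and with interactions bounded above and below. Some missing-at-random mechanisms cannot be generated sequentially [RG97], and these are covered only when they are $p$-positive, through their leak. It remains open whether exact recovery is possible in polynomial time from $O(\log m)$ records, and whether it extends to all graphs of bounded degree.

## A Properties of the truncated exponential

Let $r\ge2$ be even. By Taylor's theorem,

$$e^t-e_r(t)=e^{s}\,t^{r+1}/(r+1)!$$

for some $s$ between $0$ and $t$. Hence $e_r(t)\ge e^t$ for $t\le0$, and $1\le e_r(t)\le e^t$ for $t\ge0$.

So $e_r$ is positive on the real line. It tends to infinity in both directions, and therefore has a positive minimum. Its roots come in conjugate pairs, so $e_r=|f|^2$ on the real line for a complex polynomial $f$ of degree $r/2$. The real and imaginary parts of $f$ give the two squares.

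For $t\le0$, we have $t-\log e_r(t)\le0$. For $t\ge0$,

$$t-\log e_r(t)\le\frac{e^t-e_r(t)}{e_r(t)}\le\rho(t).$$

Finally, $(2|t|)^{r-1}/(r-1)!\le e^{2|t|}$ gives

$$\rho(t)\le\frac{|t|^{r+1}e^{|t|}}{(r+1)!}\le2^{1-r}t^2e^{3|t|}.$$

This proves (12).
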